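# THE EXACT WORST CASE OF BROYDEN PRECONDITIONERS FOR THE INEXACT NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a preconditioner for Newton's method satisfy $\|I-B_0^{-1}J(x_0)\|\le C<1$ in the spectral norm, and let it be corrected by Broyden's formula after each step. We compute the exact worst case of $\|I-B_k^{-1}J(x_k)\|$, for every $k$ and $C$, in the limit where $x_0$ tends to a regular solution. It is $C/\sqrt{1-C^2}$ for $k=1$ and, if $C<1/2$, it increases to $C/(1-2C)$. For $C>1/2$ the preconditioner can become singular, and we determine how many updates are safe. We then prove that neither the limit $C/(1-2C)$ nor the threshold $1/2$ can be improved by any affine covariant rank-one secant update that uses only the current matrix and the latest secant pair. This lower bound needs no continuity of the update, and it ranges over all steps that pass the inexact Newton test. Finally, the worst-case factor of left preconditioned GMRES with Broyden updates, over all dimensions and all $k$, is $\min\{1,C/(1-C)\}$ in the same limit.

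**Key words.** Broyden update, updating preconditioners, inexact Newton method, bounded deterioration, lower bounds

**AMS subject classifications.** 65F08, 65F10, 65H10

## 1. Introduction.

Consider a system $F(x)=0$ in $\mathbb R^n$ whose Jacobian $J(x)$ is Lipschitz continuous and is nonsingular at a solution $x^*$. Write $J_k=J(x_k)$. The inexact Newton method [7] sets $x_{k+1}=x_k+s_k$, where

$$\|J_ks_k+F(x_k)\|\le\eta\|F(x_k)\|,\qquad 0<\eta<1.\tag{1.1}$$

All norms in this paper are Euclidean or spectral. The step usually comes from a preconditioned Krylov method. Bergamaschi, Bru, Martínez and Putti [2] start from a standard preconditioner $B_0$ and correct it by Broyden's formula

$$B_{k+1}=B_k+\frac{(y_k-B_ks_k)s_k^T}{s_k^Ts_k},\qquad y_k=F(x_{k+1})-F(x_k).\tag{1.2}$$

Their measure of quality is $\|I-B_k^{-1}J_k\|$. They prove that it stays small when $x_0$ and $B_0$ are good enough, and they observe that ideally it would tend to zero.

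We ask how far such a guarantee can be pushed. Our hypothesis on $B_0$ is stated in the same measure:

$$\|I-B_0^{-1}J_0\|\le C,\qquad 0<C<1.\tag{1.3}$$

As $x_0\to x^*$, the best possible bound after $k$ updates turns out to be

$$\Phi_k(C)=\max_{0\le\theta\le\min\{\pi/2,\,\pi/k\}}\ \frac{C\cos^k\theta}{1-C\,|1-e^{ik\theta}\cos^k\theta|}.\tag{1.4}$$

This holds for $C$ below the value $C_k$ at which the denominator first vanishes. We have

$$C_1=1,\qquad C_2=\frac{\sqrt3}{2},\qquad C_3=\frac79,\qquad C_k=\frac12+\frac{\pi^2}{8k}+O(k^{-2}).\tag{1.5}$$

For $C>C_k$ the matrix $B_k$ can be singular, however close $x_0$ is to $x^*$. The extremal examples use exact Newton steps in two unknowns, with symmetric positive definite (SPD) Jacobians and SPD $B_0$.

One may hope to do better with another formula. We give two lower bounds, both over all steps allowed by (1.1). First, no secant update built from $B_0$, the iterates and the function values can guarantee less than $\Phi_1(C)$. Second, no affine covariant rank-one secant update without memory can guarantee less than $\sup_k\Phi_k(C)$ for all $k$. This supremum is $C/(1-2C)$ for $C<1/2$ and is infinite otherwise. So Broyden's formula is minimax optimal in that class.

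The theory of secant preconditioners goes back to J. M. Martínez [12], and symmetric counterparts of [2] appear in [1], [3]. The bounds of [2] rest on bounded deterioration [5]. For linear $F$, the affine invariant form of that argument (see [8], [10]) shows that $\|I-J^{-1}B_k\|$ does not increase. This already gives the upper bound $C/(1-2C)$, which we do not claim as new. It is also classical that (1.2) may produce a singular matrix [13]. To our knowledge, the values (1.4) and (1.5), their sharpness along Newton iterations, and the lower bounds for other updates are new. GMRES bounds under low-rank corrections are given in [4], [6]. They depend on the rank, whereas we determine the best bound that is uniform in $k$.

We borrow three ideas. Describing an operator by complex numbers that record lengths and angles is the method of scaled relative graphs [15], and sinusoidal spirals like the one in (1.4) describe numerical ranges of products of projections [16]. Rotating a vector by many projections is a standard device; see, e.g., [14]. The symmetry argument of Section 4 is modeled on Hammer's theorem [9] that a convex body is centrally symmetric if every chord through some interior point is a longest chord in its direction.

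Section 2 relates the updates to products of projections, and Section 3 computes the worst case. Section 4 treats other updates. Section 5 draws consequences for restarting and for GMRES, and Section 6 concludes.

## 2. Broyden updates and products of projections.

Assume (1.3) and $s_j\ne0$. On a convex set containing the iterates let

$$\|B_0^{-1}(J(x)-J(x'))\|\le\omega\|x-x'\|,\qquad\text{and put}\qquad \varepsilon=\omega\sum_{j<k}\|s_j\|.$$

By (1.3), $\|B_0^{-1}\|\le2\|J_0^{-1}\|$, and iterations satisfying (1.1) converge locally at a linear rate [7]. Hence, for fixed $F$ and $\eta$, we have $\varepsilon=O(\|x_0-x^*\|)$ uniformly in $k$ and $B_0$. Define

$$R=I-B_0^{-1}J_0,\qquad Q_j=I-\frac{s_js_j^T}{s_j^Ts_j},\qquad \Pi_k=Q_0Q_1\cdots Q_{k-1}.$$

The first lemma is the usual bounded deterioration identity, with the product of projections retained.

**LEMMA 2.1.** *There are matrices $M,N$ with $\|M\|\le\varepsilon$ and $\|N\|\le\frac32\varepsilon$ such that*

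$$B_0^{-1}J_k=I-R+M,\qquad B_0^{-1}(B_k-J_k)=R\,\Pi_k+N.$$

*Proof.* The first claim follows from the Lipschitz condition. Let $\bar J_j=\int_0^1J(x_j+ts_j)\,dt$. Then $y_j=\bar J_js_j$, so

$$B_{j+1}-J_{j+1}=(B_j-J_j)Q_j+(J_j-J_{j+1})Q_j+(\bar J_j-J_{j+1})(I-Q_j).$$

After multiplication by $B_0^{-1}$, the last two terms have norms at most $\omega\|s_j\|$ and $\frac12\omega\|s_j\|$. Induction gives the second claim. □

Let $\psi_j\in[0,\pi/2]$ be the angle between the lines spanned by $s_{j-1}$ and $s_j$. We allow for a bound on the total turning of the steps,

$$\psi_1+\dots+\psi_{k-1}\le\Theta,\qquad 0<\Theta\le\infty.\tag{2.1}$$

The choice $\Theta=\infty$ imposes nothing. Let $Z_{k,\Theta}$ be the compact set of complex numbers

$$\zeta=\prod_{j=1}^ke^{i\theta_j}\cos\theta_j,\qquad 0\le\theta_j\le\frac\pi2,\quad \sum_{j=1}^k\theta_j\le\pi,\quad\sum_{j=1}^{k-1}\theta_j\le\Theta.\tag{2.2}$$

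These sets contain $0$ and increase with $k$.

**LEMMA 2.2.** *Under (2.1), for every vector $w$ there is $\zeta\in Z_{k,\Theta}$ with*

$$\|\Pi_kw\|\le|\zeta|\,\|w\|,\qquad\|w-\Pi_kw\|\le|1-\zeta|\,\|w\|.$$

*Proof.* If $\Pi_kw=0$, take $\zeta=0$. Otherwise put $w_k=w$ and $w_{j-1}=Q_{j-1}w_j$, and let $\theta_j$ be the angle between $w_j$ and $w_{j-1}$. Then $\|\Pi_kw\|=\|w\|\prod\cos\theta_j$. For $j<k$ we have $w_j\perp s_j$, whence

$$\sin\theta_j=\frac{|s_{j-1}^Tw_j|}{\|s_{j-1}\|\|w_j\|}\le\sin\psi_j.$$

The angle between $w$ and $\Pi_kw$ is at most $\sum\theta_j$. If this sum is at most $\pi$, the law of cosines proves the claim with $\zeta$ as in (2.2).

If the sum exceeds $\pi$, shrink all the angles by a common factor until it equals $\pi$. The resulting $\zeta$ is negative and $|\zeta|\ge\|\Pi_kw\|/\|w\|$. Since $|1-\zeta|=1+|\zeta|$, both inequalities hold. □

Next we show that Newton's method can follow prescribed directions arbitrarily near the solution.

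**LEMMA 2.3.** *Let $J_*$ be SPD and $k\ge1$. Let $v_0,\dots,v_k$ be unit vectors, with $v_0,\dots,v_{k-1}$ pairwise nonparallel, and put $\bar Q_j=I-v_jv_j^T$. There is a polynomial gradient map $F$ with $F(0)=0$ and $J(0)=J_*$ whose exact Newton iterates from $x_0=tv_0$ satisfy, as $t\downarrow0$,*

$$x_j\to0,\quad \frac{x_j}{\|x_j\|}\to v_j\quad(j\le k),\qquad\frac{s_j}{\|s_j\|}\to-v_j\quad(j<k).$$

*Consequently, for fixed $B_0$ and $j\le k$,*

$$B_j\to\bar B_j=J_*+(B_0-J_*)\bar\Pi_j,\qquad\bar\Pi_j=\bar Q_0\cdots\bar Q_{j-1}.$$

*Proof.* For $j<k$ set

$$L_j(x)=\|x\|^2\prod_{l<k,\ l\ne j}\frac{\|\bar Q_lx\|^2}{\|\bar Q_lv_j\|^2}.$$

This polynomial is homogeneous of degree $2k$ and equals $1$ at $v_j$. It vanishes together with its gradient at the other $v_l$, $l<k$. Let $g$ be the gradient of $\sum_jL_j(x)\,a_j^Tx$. Then

$$g(v_j)=\big(I+\nabla L_j(v_j)v_j^T\big)a_j.$$

By Euler's identity the matrix has determinant $1+2k$, so we can choose $a_j$ with $g(v_j)=J_*v_{j+1}$.

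Take $F(x)=J_*x+g(x)$. Since $g$ is homogeneous of degree $2k$, the Newton map is $x_+=(2k-1)J(x)^{-1}g(x)$. If $x\to0$ and $x/\|x\|\to v_j$, then

$$x_+=(2k-1)\|x\|^{2k}(v_{j+1}+o(1)).$$

The first claims follow by induction, and the last one follows from Lemma 2.1. □

## 3. Worst-case analysis.

Define

$$\beta_{k,\Theta}=\max_{\zeta\in Z_{k,\Theta}}|1-\zeta|,\qquad\Phi_{k,\Theta}(C)=\max_{\zeta\in Z_{k,\Theta}}\frac{C|\zeta|}{1-C|1-\zeta|},$$

with $\Phi_{k,\Theta}(C)=\infty$ when $C\beta_{k,\Theta}\ge1$. Note that $1\le\beta_{k,\Theta}\le2$.

**THEOREM 3.1.** *Assume (1.3), (2.1) and $C\beta_{k,\Theta}+\frac52\varepsilon<1$. Then $B_1,\dots,B_k$ are nonsingular and*

$$\|I-B_k^{-1}J_k\|\le\max_{\zeta\in Z_{k,\Theta}}\frac{C|\zeta|+\frac32\varepsilon}{1-C|1-\zeta|-\frac52\varepsilon}.$$

*The right-hand side tends to $\Phi_{k,\Theta}(C)$ as $\varepsilon\to0$.*

*Proof.* By Lemma 2.1,

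$$B_0^{-1}B_k=I-R(I-\Pi_k)+M+N.$$

Lemma 2.2 gives $\|I-\Pi_k\|\le\beta_{k,\Theta}$, so $B_k$ is nonsingular. The same argument applies to the earlier matrices. Also $J_k$ is nonsingular, because $C+\varepsilon<1$.

Let $\|x\|=1$, $w=B_k^{-1}J_kx\neq0$ and $z=x-w$. Then $J_kz=(B_k-J_k)w$, which by Lemma 2.1 reads

$$z=R(z+\Pi_kw)+Nw-Mz.\tag{3.1}$$

Ptolemy's inequality for the four points $0,w,\Pi_kw,-z$ gives

$$\|z+\Pi_kw\|\,\|w\|\le\|\Pi_kw\|\,\|w+z\|+\|w-\Pi_kw\|\,\|z\|.$$

With $\zeta$ from Lemma 2.2 we obtain $\|z+\Pi_kw\|\le|\zeta|+|1-\zeta|\,\|z\|$. Insert this and $\|w\|\le1+\|z\|$ into (3.1):

$$\|z\|\le C|\zeta|+\tfrac32\varepsilon+\big(C|1-\zeta|+\tfrac52\varepsilon\big)\|z\|.$$

Since $z=(I-B_k^{-1}J_k)x$, the bound follows. □

In the limit $\varepsilon\to0$, neither the bound nor its hypothesis can be improved.

**THEOREM 3.2.** *Fix $k\ge1$, $\Theta$ and $0<C<1$. In each case below there are a polynomial gradient map $F$ on $\mathbb R^2$, with $F(0)=0$ and $J(0)$ SPD, and a vector $v_0$, such that the assertion holds for exact Newton steps from $x_0=tv_0$ and all small $t>0$. Conditions (1.3) and (2.1) are satisfied in both cases.*

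*(a) If $C\beta_{k,\Theta}\le1$ and $\phi<\Phi_{k,\Theta}(C)$, then $B_0=I$ gives $\|I-B_k^{-1}J_k\|>\phi$.*

*(b) If $C\beta_{k,\Theta}>1$, then some SPD matrix $B_0$, depending on $t$, makes $B_k$ singular.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Take angles for which all inequalities in (2.2) are strict. The corresponding numbers $\zeta$ are dense in $Z_{k,\Theta}$. Put

$$v_j=i\exp\big(i(\theta_{j+1}+\dots+\theta_k)\big),\qquad 0\le j\le k.$$

The vectors $v_0,\dots,v_{k-1}$ are pairwise nonparallel, their total turning is less than $\Theta$, and $\bar\Pi_k$ maps the vector $1$ to $\zeta$.

We apply Lemma 2.3 with $J_*=I-cH$, where $0<c<C$ and $H$ is an orthogonal reflection chosen below. This matrix is SPD. For $B_0=I$ we have

$$\bar B_k=J_*+cH\bar\Pi_k=I-cH(I-\bar\Pi_k).$$

(a) Choose $c$ and $\zeta$ with $c|\zeta|/(1-c|1-\zeta|)>\phi$. This is possible also when $C\beta_{k,\Theta}=1$, since then $\beta_{k,\Theta}>1$ is attained at a nonzero point. As $c\beta_{k,\Theta}<1$, all the $\bar B_j$ are nonsingular.

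Define complex numbers $\rho$ and $z$ by

$$\rho(1-\zeta)=c|1-\zeta|,\qquad z=\frac{\rho\zeta}{1-\rho}.$$

Then $|\rho|=c$ and $z=\rho(z+\zeta)$. So there is a reflection $H$ with $cH(z+\zeta)=z$, that is, $cH\zeta=J_*z$. Hence $\bar B_k$ maps $1$ to $J_*(1+z)$, and $I-\bar B_k^{-1}J_*$ maps $1+z$ to $z$. Therefore

$$\|I-\bar B_k^{-1}J_*\|\ge\frac{|z|}{|1+z|}=\frac{c|\zeta|}{1-c|1-\zeta|}>\phi.$$

All the strict inequalities persist for small $t$.

(b) Choose $c$ and $\zeta$ with $c|1-\zeta|>1$, and let $H$ map $1-\zeta$ to $|1-\zeta|$. The matrix $cH(I-\bar\Pi_k)$ has the eigenvalue $c|1-\zeta|>1$. Its determinant is $-c^2\det(I-\bar\Pi_k)\le0$, because $\bar\Pi_k$ is a real contraction. Its other eigenvalue is therefore nonpositive, and $\det\bar B_k<0$.

For $B_0=J_*$ we have instead $\det\bar B_k=\det J_*>0$. Both signs persist for small $t$, and the Newton iterates do not depend on $B_0$. By continuity, $\det B_k=0$ for some $B_0=J_*+\tau cH$ with $0<\tau<1$. These matrices are SPD and satisfy

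$$\|I-B_0^{-1}J_*\|=\frac{\tau c}{1-(1-\tau)c}\le c<C.$$

Thus (1.3) holds for small $t$, uniformly in $\tau$. □

**COROLLARY 3.3.** *Put $C_k=1/\beta_{k,\infty}$ and $\Phi_k=\Phi_{k,\infty}$. Then (1.5) holds, and (1.4) holds for $C<C_k$. In that range,*

$$\Phi_1(C)=\frac C{\sqrt{1-C^2}},\qquad\Phi_2(C)=\frac C{2\sqrt{1-C^2}-1}.$$

*As $k\to\infty$, $\Phi_k(C)$ increases to $C/(1-2C)$ if $C<1/2$, and to $\infty$ otherwise.*

*Proof.* By concavity of $\log\cos$, replacing the angles in (2.2) by their mean $\theta$ preserves the argument of $\zeta$ and does not decrease its modulus. So every $\zeta$ lies on a segment from $0$ to a point $\zeta_\theta=e^{ik\theta}\cos^k\theta$.

For $\lambda\ge0$ the function $\lambda|\zeta|+|1-\zeta|$ is convex. It equals $1$ at $0$ and is at least $1$ at $\zeta_\theta$ for $\theta=\min\{\pi/2,\pi/k\}$. Its maximum is therefore attained at some $\zeta_\theta$. For $\lambda=0$ this maximum is $\beta_{k,\infty}$, and $1/\Phi_k(C)$ is the largest $\lambda$ for which it is at most $1/C$. This proves (1.4).

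With $u=\cos^2\theta$, the values of $|1-\zeta_\theta|^2$ for $k=1,2,3$ are

$$1-u,\qquad1+2u-3u^2,\qquad1+6u^2-7u^3.$$

Their maxima are $1$, $4/3$ and $81/49$, which gives $C_1,C_2,C_3$. For $k=1,2$ the maxima of $\lambda|\zeta_\theta|+|1-\zeta_\theta|$ are $\sqrt{1+\lambda^2}$ and $(\lambda+2\sqrt{\lambda^2+3})/3$. Equating them to $1/C$ gives $\Phi_1$ and $\Phi_2$. The limit follows from $|\zeta|\le1$ and $\zeta_{\pi/k}\to-1$.

Finally, let $k\theta=\pi-\delta$ with $0\le\delta\le\pi$. Then $r=\cos^k\theta=1-(\pi-\delta)^2/(2k)+O(k^{-2})$ uniformly in $\delta$. For large $k$,

$$|1-\zeta_\theta|^2=(1+r)^2-4r\sin^2\frac\delta2\le4-\frac{2\pi^2}k+\frac{4\pi\delta}k-\frac{2\delta^2}{\pi^2}+O(k^{-2}).$$

The two terms in $\delta$ contribute at most $O(k^{-2})$, and $\delta=0$ gives a matching lower bound. Hence $\beta_{k,\infty}^2=4-2\pi^2/k+O(k^{-2})$, which completes (1.5). □

**REMARK 3.4.** Let $\alpha=\|J(x^*)^{-1}\|$ and $\delta=\|B_0-J(x^*)\|$. As $x_0\to x^*$, the argument of [2, Theorem 3.6] gives the bound $\alpha\delta/(1-\alpha\delta)$ when $\alpha\delta<1$. Our examples with $B_0=I$ have $\alpha\delta=c/(1-c)$, so that bound equals $c/(1-2c)$. It therefore cannot be lowered uniformly in $k$, and the condition $\alpha\delta<1$ cannot be relaxed.

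## 4. Lower bounds for other secant updates.

In this section $n\ge2$ and $\eta\in(0,1)$ are fixed. A *linear run* consists of a map $F(x)=Jx$ with $\|I-J\|\le C$, the matrix $B_0=I$, and finitely many nonzero steps with

$$\|Js_{j+1}\|\le\tfrac\eta3\|Js_j\|.$$

Its iterates are $x_j=-\sum_{l\ge j}s_l$. They satisfy $\|Jx_{j+1}\|\le\frac\eta2\|Js_j\|$ and $\|Jx_j\|\ge\frac12\|Js_j\|$, so every step passes (1.1).

A run can be prolonged by any sufficiently short step without changing the earlier pairs $(s_j,y_j)$. The arguments below are unaffected if $s_0$ is required to be short, so they apply in any neighborhood of the solution. The steps are not required to come from a particular Krylov solver. We give $\|I-B_k^{-1}J\|$ the value $\infty$ when $B_k$ is singular.

### 4.1. Arbitrary secant updates.

**THEOREM 4.1.** *Let $k\ge1$. Let $B_k$ be any function of $B_0$, the iterates and the values of $F$ at them, subject to $B_ks_{k-1}=y_{k-1}$. Then some linear run has*

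$$\|I-B_k^{-1}J\|\ge C/\sqrt{1-C^2}.$$

*Proof.* Let $J_\pm=I-e_1\big(C^2e_1\pm C\sqrt{1-C^2}\,e_2\big)^T$, so that $\|I-J_\pm\|=C$. Take all steps parallel to $e_1$. Since $J_\pm e_1=(1-C^2)e_1$, the two runs supply the same data and produce the same $B_k$. If it is nonsingular, the secant equation forces $B_k^{-1}e_1=e_1/(1-C^2)$. Hence

$$\|B_k^{-1}(J_+-J_-)\|=2C/\sqrt{1-C^2},$$

and the triangle inequality proves the claim. □

By Theorem 3.1 this value is attained for every $k$ if one discards the older corrections and applies only the latest one to $B_0$. Such a scheme has to remember $B_0$.

### 4.2. Rank-one updates without memory.

Consider any rule of the form

$$B_{j+1}=B_j+(y_j-B_js_j)\,d^T,\qquad d=d_j(s_j,B_j^{-1}y_j),\qquad d^Ts_j=1.\tag{4.1}$$

A vector $d$ computed from $j,B_j,s_j,y_j$ has this form exactly when it is unchanged under left multiplication of $F$ and $B_j$ by a nonsingular matrix. This property, *affine covariance*, is shared by Newton's method and by the measure in (1.3).

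The functions $d_j$ are arbitrary. They may be discontinuous and may be designed for the given $C$. The class contains (1.2), its versions with a weighted norm for the steps, and the column-updating method [11].

**THEOREM 4.2.** *For a rule (4.1), let $W$ be the supremum of $\|I-B_k^{-1}J\|$ over all linear runs and all $k$. Then*

$$W\ge\frac C{1-2C}\quad\text{if }C<\tfrac12,\qquad W=\infty\quad\text{if }C\ge\tfrac12.$$

*Broyden's update attains equality.*

*Proof.* The upper bound for Broyden's update is Theorem 3.1 with $\varepsilon=0$. For the lower bound, suppose that $W<\infty$.

*Step 1: the states.* Call $u\in\mathbb R^n$ *reachable* if $B_j^{-1}J=I-e_1u^T$ at some stage $j\ge0$ of some linear run. Then $\|u\|=\|I-B_j^{-1}J\|\le W$. The closure $U$ of the reachable set is compact and contains the ball $\|u\|\le C$. Put $h(u)=1-u_1$.

A step $s$ taken from the state $u$ has $B_j^{-1}y=s-(u^Ts)e_1$. Thus

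$$B_{j+1}=B_j(I-e_1\mu^T),\qquad\mu=(u^Ts)\,d,$$

where $\mu$ depends only on $j$, $s$ and $u^Ts$. Since $W<\infty$, we have $\mu_1\ne1$. The Sherman–Morrison formula gives the new state

$$u_+=\frac{u-\mu}{1-\mu_1},\qquad u_+^Ts=0,\qquad h(u_+)=\frac{h(u)}{1-\mu_1}.\tag{4.2}$$

*Step 2: two states that the rule cannot distinguish.* We claim that for distinct $u,u'\in U$ and nonzero $s\perp u-u'$ there are $u_+,u_+'\in U$ and $a\in\mathbb R$ with

$$u_+\perp s,\quad u_+'\perp s,\quad u_+-u_+'=a(u-u'),\quad h(u_+)=a\,h(u),\quad h(u_+')=a\,h(u').\tag{4.3}$$

First let $u$ and $u'$ be reachable. A step orthogonal to the current state leaves the state unchanged, so we may pad the two runs to the same length. Prolong both by the same short multiple of $s$. Since $u^Ts=u'^Ts$, the vector $\mu$ is the same in both runs. Then (4.2) gives (4.3) with $a=1/(1-\mu_1)$.

In general, approximate $u,u'$ by reachable states, and approximate $s$ by vectors orthogonal to their differences. The resulting numbers $a$ are bounded, because $U$ is bounded and $u\ne u'$. A convergent subsequence gives (4.3).

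*Step 3: $h>0$ on $U$.* Otherwise the compact set $U_-=\{u\in U:u_1\ge1\}$ is nonempty. Choose $u\in U_-$ maximizing $u_2/u_1$. Apply (4.3) with

$$u'=-Ce_2,\qquad s=e_2-\frac{u_2+C}{u_1}\,e_1.$$

Then $h(u_+)h(u_+')=a^2h(u)\le0$, so one of $u_+,u_+'$ belongs to $U_-$. It is orthogonal to $s$, so the ratio of its second to its first coordinate is $(u_2+C)/u_1$. This contradicts the choice of $u$.

*Step 4: central symmetry.* By Step 3 the set

$$K=\{u/h(u):u\in U\}$$

is compact, and it contains a neighborhood of $0$. Its support function $\sigma(\xi)=\max_{q\in K}\xi^Tq$ is Lipschitz and is positive for $\xi\ne0$. We show that $\sigma$ is even.

For almost every $\xi$, the function $\sigma$ is differentiable at both $\xi$ and $-\xi$. The linear form defined by $\xi$ then has a unique maximizer $q=\nabla\sigma(\xi)$ and a unique minimizer $q'=(\nabla\sigma)(-\xi)$ on $K$. Write $q=u/h(u)$ and $q'=u'/h(u')$. Here $u\ne u'$, because $\xi^Tq>0>\xi^Tq'$.

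Take any nonzero $s\perp u-u'$ and apply (4.3). Step 3 gives $a>0$. The points $q_+=u_+/h(u_+)$ and $q_+'=u_+'/h(u_+')$ lie in $K$ and satisfy

$$h(u)q_+-h(u')q_+'=u-u'=h(u)q-h(u')q'.$$

Consequently

$$0\ge h(u)\,\xi^T(q_+-q)=h(u')\,\xi^T(q_+'-q')\ge0.$$

By uniqueness, $q_+=q$ and $q_+'=q'$, so $q$ and $q'$ are orthogonal to $s$. Since $s\perp u-u'$ was arbitrary, $q$ and $q'$ are parallel. It follows that

$$\nabla_\xi\log\frac{\sigma(\xi)}{\sigma(-\xi)}=\frac q{\xi^Tq}-\frac{q'}{\xi^Tq'}=0$$

almost everywhere. The logarithm is locally Lipschitz on the connected set $\mathbb R^n\setminus\{0\}$, so it is constant. It is also odd, so it is zero.

*Step 5: conclusion.* Since $Ce_1\in U$, we have $\sigma(-e_1)=\sigma(e_1)\ge C/(1-C)$. So there is $u\in U$ for which $t=-u_1$ is positive and

$$\frac t{1+t}\ge\frac C{1-C}.$$

The left-hand side is less than $1$, which forces $C<1/2$. Solving for $t$ gives $W\ge t\ge C/(1-2C)$. □

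## 5. Notes on restart and on the linear solver.

### 5.1. Restart.

The restarted algorithm of [2] recomputes $B_0$ after $k_{\max}$ corrections. By Theorems 3.1 and 3.2, breakdown near the solution is excluded if $C<C_{k_{\max}}$ and is possible if $C>C_{k_{\max}}$. For $C>\sqrt3/2$ only one correction is always safe. As $C\downarrow1/2$, the largest safe number is

$$k_{\max}=\frac{\pi^2}{8C-4}+O(1).$$

One may instead restart according to the total turning (2.1), which is obtained from scalar products of consecutive steps.

**COROLLARY 5.1.** *Assume (1.3) and (2.1) with $0<\Theta\le\pi$. If*

$$C^2(1-\cos\Theta)<1-C,\tag{5.1}$$

*then $B_k$ is nonsingular whenever $\varepsilon$ is below a positive constant that depends only on $C$ and $\Theta$. If the reverse strict inequality holds, then for some $k$ the matrix $B_k$ can be singular with $x_0$ arbitrarily near $x^*$.*

*Proof.* Write $\zeta\in Z_{k,\Theta}$ as $\frac12\zeta'(1+e^{2i\theta_k})$, where $|\zeta'|\le1$ and $0\le\arg\zeta'\le\Theta$. Then

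$$|1-\zeta|\le|1-\zeta'/2|+|\zeta'|/2.$$

The right-hand side is nondecreasing in both the modulus and the argument of $\zeta'$. Hence

$$\beta_{k,\Theta}\le\tfrac12\big(1+\sqrt{5-4\cos\Theta}\big).$$

This value is approached as $k\to\infty$ by taking $\theta_j=\Theta/(k-1)$ for $j<k$ and $2\theta_k=\arg(e^{i\Theta}/2-1)-\Theta$, which lies in $[0,\pi-\Theta]$. It is less than $1/C$ exactly when (5.1) holds. Now apply Theorems 3.1 and 3.2(b). □

### 5.2. An example with two updates.

Two uncoupled quadratic equations already show the loss of control. Take

$$F(\xi_1,\xi_2)=\Big(\tfrac19\big(\xi_1+\xi_1^2/\sqrt3\big),\ \xi_2-\xi_2^2\Big),\qquad B_0=I,\qquad x_0=t(\sqrt3,1).$$

For small $t>0$, (1.3) holds with $C=8/9$. Newton's method gives $x_1=t^2(\sqrt3,-1)+O(t^3)$ and $x_2=O(t^4)$. The limiting step directions are therefore parallel to $(\sqrt3,\pm1)$, and $e_1^T\bar\Pi_2e_1=-1/8$. Since

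$$J_*^{-1}\bar B_2=I+\operatorname{diag}(8,0)\,\bar\Pi_2,$$

we get $\bar B_2e_1=0$. Thus $\|I-B_2^{-1}J_2\|\to\infty$ as the initial guess tends to the solution.

### 5.3. Convergence of GMRES.

Let $r_m$ be the residual after $m$ steps of GMRES, started from zero, on

$$B_k^{-1}J_ks=-B_k^{-1}F(x_k).$$

If $B_0$ were never updated, we would have $\|r_m\|\le(C+\varepsilon)^m\|r_0\|$. With Broyden updates, the sharp factor is $\min\{1,C/(1-C)\}$.

**THEOREM 5.2.** *(a) Assume (1.3) and $2C+\frac52\varepsilon<1$. Then*

$$\|r_m\|\le\varrho^m\|r_0\|,\qquad\varrho=\frac{C+\frac32\varepsilon}{1-C-\varepsilon}.$$

*(b) Let $0<C<1$, $m\ge1$ and $\gamma<\min\{1,C/(1-C)\}^m$. There are $n$, $k$, $v_0$ and a polynomial gradient map $F$, with $F(0)=0$ and $J(0)$ a positive multiple of $I$, with the following property. For $B_0=I$ and exact Newton steps from $x_0=tv_0$, condition (1.3) holds and $\|r_m\|>\gamma\|r_0\|$ for all small $t>0$.*

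*Proof.* (a) Put $A=B_k^{-1}J_k$. By Lemma 2.1, $A^{-1}=I+T$ with $\|T\|\le\varrho<1$. For every $x$,

$$\|Tx+\varrho^2x\|^2-\varrho^2\|x+Tx\|^2=(1-\varrho^2)\big(\|Tx\|^2-\varrho^2\|x\|^2\big)\le0.$$

So $I-(1-\varrho^2)A=(T+\varrho^2I)(I+T)^{-1}$ has norm at most $\varrho$. Its $m$th power is a residual polynomial in $A$, which proves (a).

(b) Choose $0<c<\min\{C,1/2\}$ so that $\varrho=c/(1-c)$ satisfies $\varrho^m>\gamma$, and let $J_*=(1-c)I$. For any directions, all the $\bar B_j$ are nonsingular and

$$\bar B_k^{-1}J_*=(I+\varrho\bar\Pi_k)^{-1}.$$

Let $S$ be the shift with $Se_l=e_{l+1}$ for $l<n$ and $Se_n=0$. We first consider $A=(I+\varrho S)^{-1}$ with right-hand side $e_1$. For a real polynomial $p$ of degree at most $m$ with $p(0)=1$, the vector $p(A)e_1$ lists the first $n$ Taylor coefficients of

$$f(z)=p\Big(\frac1{1+\varrho z}\Big)=\frac{\tilde p(z)}{(1+\varrho z)^m}.$$

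Here $\tilde p$ has degree $m$ and leading coefficient $\varrho^m$. On the unit circle, $f$ has the same modulus as $z^m\tilde p(1/z)/(1+\varrho z)^m$. The latter is analytic in the closed disk and equals $\varrho^m$ at $0$. By Parseval's identity, the Taylor coefficients of $f$ have $\ell^2$ norm at least $\varrho^m$.

The functions $(1+\varrho z)^{-j}$, $0\le j\le m$, are linearly independent. So the Gram matrix of $e_1,Ae_1,\dots,A^me_1$ has a positive definite limit as $n\to\infty$. The squared GMRES residual is a ratio of Gram determinants. For large $n$ the residual therefore exceeds $\gamma$, and this persists under small changes of $A$ and $e_1$. Fix such an $n$.

It remains to approximate $S$ by some $\bar\Pi_k$. We have $S=S_1S_2\cdots S_{n-1}$, where $S_l$ maps $e_l$ to $e_{l+1}$, annihilates $e_{l+1}$, and fixes the other coordinate vectors. In the plane of $e_l$ and $e_{l+1}$, project successively onto the lines at angles $0,\pi/(2\nu),\dots,\pi/2$ from $e_l$, leaving the other coordinates fixed. These are hyperplane projections. Their product tends to $S_l$ as $\nu\to\infty$, because $\cos^\nu(\pi/(2\nu))\to1$.

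Take $\nu$ large and perturb the normals slightly so that they are pairwise nonparallel. Apply Lemma 2.3 to these directions, with $v_k$ parallel to $J_*^{-1}\bar B_ke_1$. The normalized right-hand side then tends to $\pm e_1$ as $t\downarrow0$, and (b) follows. □

## 6. Conclusions.

For an initial preconditioner with $\|I-B_0^{-1}J_0\|\le C<1$, we have determined the best local guarantee for the Newton–Broyden scheme of [2] after any number of updates. The value $C=1/2$ separates two regimes. Below it, the worst error increases to $C/(1-2C)$ and GMRES keeps the factor $C/(1-C)$. Above it, the unrestarted scheme can break down arbitrarily near the solution, and Section 5.1 gives sharp restart criteria. No affine covariant rank-one secant update without memory has a better limit or a better threshold.

These are worst-case statements, and they are compatible with the gains reported in [2] on particular problems. Theorem 4.2 does not cover updates of higher rank or updates that are not covariant. Neither lower bound of Section 4 covers updates that use additional products with the Jacobian.
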